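\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\target}{v^{*}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algo}[theorem]{Algorithm}

\title{Noisy Binary Search: The Constant Term, for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected number of comparisons needed to locate a target among $n$ ordered elements with failure probability $\delta$, when each comparison is wrong independently with probability $p=\frac12-\eps$.
For a uniformly random target, Dereniowski, \L{}ukasiewicz and Uzna\'nski proved the upper bound $(\log_2 n+\log_2\delta^{-1}+3)/I(p)$, where $I(p)=\Theta(\eps^2)$ is the capacity of a comparison, and Gu and Xu found the optimum up to a factor $1\pm o(1)$.
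We determine the constant term.
If $p$ is bounded away from $0$, $n\ge\eps^{-3}$ and $\delta\le 1/n$, then the optimum is
\[
\frac{\log_2 n}{I(p)}+\frac{(2-2/n)\log_2\frac1{2e\delta}}{(1-2p)\log_2\frac{1-p}{p}}
\]
up to $\bigo(\log\eps^{-1})$ queries, although the constant term alone is worth $\Theta(\eps^{-2})$ queries.
As $p\to\frac12$, the summand $3$ thus becomes $-\frac12\log_2(2e)=-1.221\ldots$, which cannot be lowered.
We also find the constant term for every $\delta\in(0,1)$ and, when $\delta$ is small, for every prior on the target.
The upper bounds are attained by always asking the comparison closest to the posterior median.
The analysis rests on a closed-form measure of progress that serves both the upper and the lower bounds.
\end{abstract}

\noindent\textbf{Keywords:} Noisy Binary Search, Query Complexity, Bayesian Search, Lower Bounds

\section{Introduction}

\subsection{Problem statement}

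A \emph{target} $\target$ is drawn from a known distribution $\pi$, the \emph{prior}, on $\{1,\dots,n\}$, where $n\ge2$.
In each \emph{step} an algorithm picks an index $j$ and asks whether $\target\le j$.
The reply is wrong with probability $p=\frac12-\eps$, independently of everything else.
The algorithm may use earlier replies to choose its queries and to decide when to stop, and then it names an element.
Let $Q(\pi,\delta)$ be the infimum of the expected number of queries over all randomized algorithms that fail with probability at most $\delta$.
For the uniform prior we write $Q(n,\delta)$.

Two rates govern the problem.
With $I(p)=1+p\log_2p+(1-p)\log_2(1-p)$, they are
\[
C=I(p)\ln 2\qquad\text{and}\qquad D=(1-2p)\ln\frac{1-p}{p}.
\]
The first is the largest information that a reply can carry.
The second is the speed at which repeating a query builds confidence in its answer.
Both are of order $\eps^2$ for small $\eps$.
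A single bit lost in an analysis therefore costs $\Theta(\eps^{-2})$ queries, and our aim is to compute $Q$ to a much finer precision than that.

Throughout the paper we fix an arbitrary $p_0>0$ and assume $p_0\le p<\frac12$.
Hidden constants depend on $p_0$ only, and not on $p$, $n$, $\delta$ or the prior.

\subsection{Overview of our results}

Our first theorem treats the uniform prior and all failure probabilities.

\begin{theorem}\label{thm:uniform}
Let $n\ge 2$, $0<\delta<1$ and $\eta=\min\{\delta,\frac{2C}{D\ln n}\}$. Then
\[
Q(n,\delta)=\frac{1-\delta}{1-\eta}\left(\frac{\ln n}{C}+\frac{2-2/n}{D}\ln\frac1{2e\eta}\right)\pm\bigo\!\left(\log\frac1\eps+\frac{(\log n)^{-1/3}}{I(p)}\right).
\]
\end{theorem}

For a general prior the entropy $H(\pi)=\sum_k\pi_k\ln(1/\pi_k)$ does not determine the complexity, because the order of the masses matters.
Define the left and right \emph{odds} of an element $k$ by
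\[
a_k=\frac{\pi_1+\dots+\pi_{k-1}}{\pi_k},\qquad b_k=\frac{\pi_{k+1}+\dots+\pi_n}{\pi_k}.
\]
Let $w$ be the symmetric function given by $w(a,0)=\ln a$ and
\begin{equation}\label{eq:w}
w(a,b)=\ln(ab)+2\ln(1+b)+b\ln\frac{1+1/b}{1+1/a}\qquad\text{for }a\ge b>0.
\end{equation}
Finally, put
\begin{equation}\label{eq:Psi}
W(\pi)=\sum_{k=1}^n\pi_k\,w(a_k,b_k),\qquad \Psi(\pi)=\frac{W(\pi)}{D}+\Big(\frac1C-\frac4D\Big)H(\pi).
\end{equation}
The coefficient of $H(\pi)$ always lies in $[0,2]$, so for small $\eps$ the main part of $\Psi$ is $W/D$.

\begin{theorem}\label{thm:prior}
Let $\pi$ be a prior with full support, let $s=2-\pi_1-\pi_n$, and let $0<\delta<1$.
If $\pi$ is uniform or $\delta\le p\min\{\pi_1,\pi_n\}$, then
\[
Q(\pi,\delta)=\Psi(\pi)+\frac sD\ln\frac s\delta\pm\bigo\!\left(\log\frac1\eps+\frac{\delta\log(n/\delta)}{I(p)}\right).
\]
\end{theorem}

Evaluating $W$ at the uniform prior (see~\eqref{eq:unif}) gives a remainder that is smaller than the one in Theorem~\ref{thm:uniform} when $\delta$ is small.

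\begin{corollary}\label{cor:small}
For $n\ge2$ and $0<\delta<1$,
\[
Q(n,\delta)=\frac{\ln n}{C}+\frac{2-2/n}{D}\ln\frac1{2e\delta}\pm\bigo\!\left(\log\frac1\eps+\frac{\delta\log(n/\delta)+n^{-1}\log n}{I(p)}\right).
\]
If $n\ge\eps^{-3}$ and $\delta\le1/n$, the remainder is $\bigo(\log\eps^{-1})$.
\end{corollary}

All three upper bounds come from Algorithm~\ref{alg:main}.
For Theorem~\ref{thm:uniform} it is preceded by a random decision whether to search at all.

The results have the following limits.
For a fixed $p$ they determine $Q$ up to an additive constant, and the value $2e$ stands out from the remainder only when $\eps$ is small.
We do not know whether the term $\log\eps^{-1}$ is necessary, and we claim no uniformity as $p\to0$.
The lower bounds carry over to a target placed by an adversary, while the upper bounds concern a random target, as does Theorem~1.1 of~\cite{DLU}.

\subsection{Comparison with previous works}

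\subsubsection{Upper bounds for noisy binary search}

Table~\ref{tab:known} lists the bounds closest to ours.
\begin{itemize}
\item Querying at the posterior median was proposed by Horstein~\cite{Horstein}. Burnashev and Zigangirov~\cite{BZ} analyzed a discrete version that picks one of the two nearest thresholds at random.
\item Dereniowski, \L{}ukasiewicz and Uzna\'nski~\cite{DLU} kept that random choice and replaced the term $\log_2\frac{1-p}{p}$ of~\cite{BZ} by $3$. Theirs is the theorem that we sharpen.
\item Gu and Xu~\cite{GX} found the optimal coefficient $2/D$ of $\ln\delta^{-1}$ for fixed $p$. Their algorithm also handles an adversarial target. Their factor $1\pm o(1)$ hides all further terms.
\end{itemize}
To compare with~\cite{DLU} in its own units, note that $D/C\to4$ as $p\to\frac12$.
Let $p\to\frac12$ first, and then let $n\to\infty$ with $\delta=1/n$.
Corollary~\ref{cor:small} gives
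\[
I(p)\,Q(n,\delta)=\log_2n+\tfrac12\log_2\delta^{-1}-\tfrac12\log_2(2e)+o(1).
\]

\begin{table}[htb]
\caption{Expected number of queries for a uniformly random target.}\label{tab:known}
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
\emph{Type}&\emph{Query complexity}&\emph{References and notes}\\
\midrule
Upper&$\frac1{I(p)}(\log_2n+\log_2\delta^{-1}+\log_2\frac{1-p}p)$&\cite{BZ}\\
Upper&$\frac1{I(p)}(\log_2n+\log_2\delta^{-1}+3)$&\cite{DLU}\\
Lower&$\frac{1-\delta}{I(p)}(\log_2n-10)$&\cite{BH}\\
Lower&$(1-\delta)\big(\frac{\ln n}C+\frac{1-o(1)}D\ln\ln n\big)$&\cite{Yavas}, fixed $p$ and $\delta$\\
Both&$(1\pm o(1))\big((1-\delta)\frac{\ln n}C+\frac2D\ln\frac1\delta\big)$&\cite{GX}, fixed $p$\\
Both&$\frac{1-\delta}{1-\eta}\big(\frac{\ln n}C+\frac{2-2/n}D\ln\frac1{2e\eta}\big)\pm\frac{o(1)}{I(p)}\pm\bigo(\log\frac1\eps)$&Thm.~\ref{thm:uniform}, $n\to\infty$\\
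Both&$\frac{\ln n}C+\frac{2-2/n}D\ln\frac1{2e\delta}\pm\bigo(\log\frac1\eps)$&Cor.~\ref{cor:small}, $n\ge\eps^{-3}$, $\delta\le\frac1n$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Reductions for large failure probability}

Ben-Or and Hassidim~\cite{BH} observed that one saves a factor of about $1-\delta$ by sometimes giving up before the first query, and Gu and Xu~\cite{GX} refined their reduction.
We use the same device.
Theorem~\ref{thm:uniform} identifies the failure probability $\eta$ at which the remaining runs should aim, and shows that nothing else helps beyond the stated remainder.

\subsubsection{Lower bounds}

The bounds of~\cite{BH,GX} are tight to first order, and the authors of~\cite{DLU} point to the absence of lower bounds on smaller terms that grow with $n$.
A search strategy is a variable-length feedback code for the binary symmetric channel, so the converses of Burnashev~\cite{Burnashev} and Yavas~\cite{Yavas} apply to it.
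The latter gives the term $\frac{1-\delta}{D}\ln\ln n$ in Table~\ref{tab:known}, which is tight when arbitrary subsets may be queried.
Theorem~\ref{thm:uniform} shows that comparisons double this term, and it supplies the next one.

\subsection{Overview of the techniques}

Seen from one element $k$, a query changes only one of the two odds $a_k,b_k$, namely the one on the side of the query.
If $k$ is the target, the change has mean zero.
The query closest to the median changes the \emph{larger} odds of every element simultaneously.
This suggests splitting the search into $n$ problems in two variables, each solved by working on the larger variable.

To do so we must share the unit cost of a query among the elements.
Suppose that the query has mass $F$ on its left.
An element on its right that occupies the quantiles $[x,y]$ is charged $F^2\big(\frac{1-x}{x^2}-\frac{1-y}{y^2}\big)$, and elements on its left are charged symmetrically.
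These charges telescope to $1$.
For infinitesimal steps they lead to a differential equation in the larger odds, and $w$ is a solution whose derivatives match on the diagonal $a=b$.
This is how $w$ was found; the proofs simply differentiate~\eqref{eq:w}.

Real queries are not infinitesimal.
We write the effect of a query as an exact average of infinitesimal effects.
The entropy term in $\Psi$ corrects the resulting discrepancy while all masses are small.
What is left is paid for by a second potential $U$ whose range is $\bigo(\log\eps^{-1})$.
Up to that payment, no query lowers $\Psi$ by more than $1$ in expectation, and the query closest to the median lowers it by at least $1$.

Two further steps are needed.
A fixed stopping threshold may be overshot by an amount worth $\Theta(\eps^{-1})$ queries, so we randomize it.
For large $\delta$, the lower bound must rule out savings from leaving much entropy in the wrong part of the final posterior.
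We charge such entropy to information that the algorithm failed to collect early on.

\subsection{Other related work}

For $n=2$, the function $W$ is the one behind Wald's sequential test~\cite{Wald}.
Potentials built from entropy and log-odds are standard in feedback coding~\cite{Burnashev,NJW}.
The converse in~\cite{Yavas} also separates early from reliable termination and tracks the accumulated loss of information, as Section~\ref{sec:lower-uniform} does by different means.
Rules that allocate time among several diffusions according to their current ranks are known from the scanning problem~\cite{Zigangirov,KY} and from the work of Jacka, Warren and Windridge~\cite{JWW}.
The method of guessing such a rule and verifying its value function is borrowed from that literature, which concerns other observation models.
Related search problems include noisy decision trees~\cite{FRPU}, noise that depends on the query~\cite{GP}, a bounded number of lies under a general prior~\cite{DFKM}, and search in graphs~\cite{EKS,DLU}.

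\section{Preliminaries}

We write $q=1-p$, $\Gamma=q/p$, $\gamma=\ln\Gamma$ and $u_+=\max\{u,0\}$.
The notation $X\lesssim Y$ means $X\le\bigo(Y)$.
Since $p\ge p_0$, we have $\Gamma=\bigo(1)$, $\gamma=\Theta(\eps)$ and $D=2\eps\gamma=\Theta(\eps^2)$.

\paragraph*{Noisy binary search definition and model specifics}
The query $j\in\{1,\dots,n-1\}$ asks whether $\target\le j$.
The number of queries made is denoted by $T$.
The \emph{history} of an algorithm consists of its random bits and the replies so far.
All distributions have full support.
For a distribution $\pi$ we put
\[
x_k=\sum_{i<k}\pi_i,\qquad y_k=x_k+\pi_k,\qquad z_k=1-y_k,
\]
so that $a_k=x_k/\pi_k$, $b_k=z_k/\pi_k$ and $\pi_k=1/(1+a_k+b_k)$.
When a query $j$ is under discussion, $F=y_j$ is the mass on its left.
Let $s_k\in\{1,2\}$ be the number of nonzero odds of $k$, and let $s(\pi)=\sum_k\pi_ks_k=2-\pi_1-\pi_n$.
Reversing the order swaps $x_k$ with $z_k$, $a_k$ with $b_k$, and $F$ with $1-F$.
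We refer to this as \emph{symmetry}.

\paragraph*{Multiplicative weights update method}
We use the same updates as~\cite{DLU}, started from the prior.

\begin{algo}\label{alg:mwu}\textup{(Weight updates.)}
Start with $\omega_0(k)=\pi_k$.
After each reply, multiply the weights of the elements that agree with it by $2q$, and all other weights by $2p$.
\end{algo}

Let $Z_t=\sum_k\omega_t(k)$ be the total weight after $t$ steps.
By Bayes' rule, $\pi^t=\omega_t/Z_t$ is the posterior distribution of the target.
In particular each $\pi^t_k$ is a martingale, and $\E[s(\pi^T)]=s(\pi)$ whenever $T$ is almost surely finite.

\paragraph*{Drops and tilts}
Fix a distribution $\pi$ and a query $j$.
The \emph{tilt} $\pi^{(\lambda)}$ is obtained by multiplying $\pi_1,\dots,\pi_j$ by $\lambda$ and dividing all masses by $N_\lambda=1-F+\lambda F$.
The posterior $\pi'$ after the query equals $\pi^{(\Gamma)}$ with probability $pN_\Gamma$, and $\pi^{(1/\Gamma)}$ with probability $qN_{1/\Gamma}$.
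We only use tilts with $\Gamma^{-1}\le\lambda\le\Gamma$. They change every mass and every odds by a factor of at most $\Gamma$.

A \emph{potential} is a function $\Phi(\pi)=\sum_k\pi_kf(a_k,b_k)$ with $f$ symmetric.
Its \emph{drop} under the query is
\[
\Delta\Phi=\Phi(\pi)-\E[\Phi(\pi')]=\sum_k\pi_k\big(f(a_k,b_k)-\E[f(a'_k,b'_k)\mid\target=k]\big).
\]
We call the $k$-th summand the \emph{contribution} of $k$.
Given $\target=k>j$, we have $b'_k=b_k$ and
\begin{equation}\label{eq:step}
a'_k=a_k+(\lambda-1)F/\pi_k,\qquad \Pr[\lambda=\Gamma]=p,\quad\Pr[\lambda=\Gamma^{-1}]=q.
\end{equation}
Here $\E[\lambda]=1$, and the case $k\le j$ is symmetric.
By Jensen's inequality, \emph{all contributions are nonnegative if $f$ is concave in each variable.}

Let $G(\lambda)=\min\{q\lambda-p,\,q-p\lambda\}$, which is nonnegative on $[\Gamma^{-1},\Gamma]$.
Integrating by parts twice gives, for every $C^2$ function $\phi$,
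\begin{equation}\label{eq:green}
\phi(1)-p\,\phi(\Gamma)-q\,\phi(\Gamma^{-1})=-\int_{1/\Gamma}^{\Gamma}G(\lambda)\phi''(\lambda)\,d\lambda.
\end{equation}
For a quantity $X$ that depends on the distribution, such as $F$, define
\[
\av X=\frac1D\int_{1/\Gamma}^{\Gamma}X(\pi^{(\lambda)})\,\frac{G(\lambda)N_\lambda}{\lambda^2}\,d\lambda.
\]
Taking $\phi=\ln\lambda$ and $\phi=-\lambda\ln\lambda$ in~\eqref{eq:green} gives $\int G\lambda^{-2}=\int G\lambda^{-1}=D$.
Hence $\av1=1$, and $\av{\cdot}$ is an average over the tilts.

\begin{lemma}\label{lem:tilt}
If $f(\cdot,b)$ is $C^2$ on $(0,\infty)$ for every $b\ge0$, then $\Delta\Phi=D\av{\cL\Phi}$, where
\[
\cL\Phi=-F^2\sum_{k>j}\frac{f_{aa}(a_k,b_k)}{\pi_k}-(1-F)^2\sum_{k\le j}\frac{f_{bb}(a_k,b_k)}{\pi_k}.
\]
\end{lemma}
\begin{proof}
The drop is the left side of~\eqref{eq:green} for $\phi(\lambda)=N_\lambda\Phi(\pi^{(\lambda)})$. Explicitly,
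\[
\phi(\lambda)=\sum_{k>j}\pi_k f\Big(a_k+\frac{(\lambda-1)F}{\pi_k},\,b_k\Big)+\sum_{k\le j}\lambda\pi_k f\Big(a_k,\,b_k+\frac{(\lambda^{-1}-1)(1-F)}{\pi_k}\Big).
\]
Thus $\phi''(\lambda)=\sum_{k>j}F^2f_{aa}/\pi_k+\sum_{k\le j}(1-F)^2f_{bb}/(\lambda^3\pi_k)$, with the derivatives taken at the odds of $\pi^{(\lambda)}$.
This equals $-\lambda^{-2}N_\lambda\,\cL\Phi(\pi^{(\lambda)})$.
\end{proof}

\paragraph*{Common mathematical tools and definitions}
Let $J=\Delta H$ be the information gained by the query, and let $\kappa=\frac1C-\frac4D$.

\begin{proposition}\label{prop:info}
We have $J=D\av{F(1-F)}$ and $4F(1-F)\,C\le J\le C$.
Moreover $pqD\le C\le D/4$ and $0\le\kappa\le2$.
\end{proposition}
\begin{proof}
The entropy is the potential with $f=\ln(1+a+b)$, for which $\cL H=F(1-F)$.
Next, a bit with mean $(1+u)/2$ has entropy $\ln2-c(u)$, where $c(u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}$.
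So $C=c(2\eps)\ge2\eps^2$.
Since $J$ is the mutual information between the target and the reply, $C-J=c(2\eps(1-2F))$, and this lies in $[0,(1-2F)^2C]$.
If $F=\frac12$, then $J=C$ and all tilts have $F\in[p,q]$, which gives $pqD\le C\le D/4$.
Finally, $\kappa\le(1-4pq)/C=4\eps^2/C\le2$.
\end{proof}

We use Ville's inequality: a nonnegative martingale started at $x$ ever reaches the level $y$ with probability at most $x/y$.
We also use two facts from~\cite{Hoeffding}.
A mean-zero variable $X$ with values in an interval of length $\gamma$ satisfies $\E[e^X]\le e^{\gamma^2/8}$.
Among the partial sums of $t$ independent such variables, some sum has absolute value at least $u$ with probability at most $2\exp(-2u^2/(t\gamma^2))$.

\section{The Measure of Progress}

This section collects the properties of $\Psi=W/D+\kappa H$ that both bounds need.
Directly from~\eqref{eq:w},
\begin{equation}\label{eq:wbounds}
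\sum_{d}\ln d\ \le\ w(a_k,b_k)\ \le\ 4\ln\frac1{\pi_k}+1,
\end{equation}
where $d$ runs over the $s_k$ nonzero odds of $k$.

Fix a query $j$.
For $k>j$ let
\[
g_k=F^2\,(z_k-x_k)_+\,(x_k^{-2}-y_k^{-2}),
\]
define $g_k$ for $k\le j$ by symmetry, and put $g=\sum_kg_k\ge0$.
Thus $g_k>0$ exactly when the query lies on the strictly lighter side of $k$.

\begin{lemma}\label{lem:W}
The function $w$ satisfies the hypothesis of Lemma~\ref{lem:tilt}, and $\cL W=1-g$.
\end{lemma}
\begin{proof}
For $b>0$, differentiation gives
\[
w_a=\frac{1+b}{a}-\frac b{1+a}\quad(a\ge b),\qquad w_a=\frac1a+\frac1{1+a}+\ln\frac{1+1/a}{1+1/b}\quad(a\le b).
\]
The two expressions agree at $a=b$.
Differentiating once more gives the continuous function
\[
-w_{aa}=\frac{1+b}{a^2}-\frac{b}{(1+a)^2}-(b-a)_+\Big(\frac1{a^2}-\frac1{(1+a)^2}\Big),
\]
and this formula is also valid for $b=0$.
Substituting the odds of $k>j$ we get
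\[
-\frac{F^2w_{aa}(a_k,b_k)}{\pi_k}=F^2\Big(\frac{1-x_k}{x_k^2}-\frac{1-y_k}{y_k^2}\Big)-g_k.
\]
Summed over $k>j$, the first terms telescope to $1-F$.
By symmetry, the corresponding terms with $k\le j$ add up to $F$.
\end{proof}

Put $r=(1-2F)^2-g$.
Lemmas~\ref{lem:tilt} and~\ref{lem:W}, together with $4J/D=1-\av{(1-2F)^2}$, give two expressions for the progress made by a query:
\begin{equation}\label{eq:drop}
\Delta\Psi\ =\ 1-\av g+\kappa J\ =\ \frac JC+\av r.
\end{equation}

\begin{lemma}\label{lem:r}
We have $0\le r\le5\max_k\pi_k$.
If $F\le\frac12$, then $r=\sum_{k>j}r_k$, where
\[
r_k=\frac{F^2\pi_k^3}{x_k^2y_k^2}\ \text{ if }y_k\le\tfrac12,\qquad 0\le r_k\le4\pi_k^2\ \text{ if }x_k<\tfrac12<y_k,\qquad r_k=0\ \text{ if }x_k\ge\tfrac12.
\]
\end{lemma}
\begin{proof}
By symmetry assume $F\le\frac12$. Then $g_k=0$ for $k\le j$.
Let $\theta(x)=(1-2x)_+^2/x^2$ and $r_k=F^2(\theta(x_k)-\theta(y_k))-g_k$.
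The sum of $r_k$ over $k>j$ telescopes to $r$, and $r_k=0$ if $x_k\ge\frac12$.
Recall that $z_k-x_k=1-x_k-y_k$. The identity
\[
\frac{(1-2x)^2}{x^2}-\frac{(1-2y)^2}{y^2}-(1-x-y)\Big(\frac1{x^2}-\frac1{y^2}\Big)=\frac{(y-x)^3}{x^2y^2}
\]
gives the formula for $y_k\le\frac12$.
In the middle case it shows that $r_k\ge0$ when $g_k>0$, and $r_k\ge0$ is clear when $g_k=0$.
In that case we also have $r_k\le F^2\theta(x_k)\le(1-2x_k)^2\le4\pi_k^2$.

At most one element falls under the middle case.
If $y_k\le\frac12$, then $r_k\le\pi_kF^2(x_k^{-2}-y_k^{-2})$, so these terms add up to at most $\max_k\pi_k$.
\end{proof}

When all masses are small, $W$ is bounded by four times the entropy plus an explicit constant.
The proof is a Riemann sum estimate, given in Appendix~\ref{app}.

\begin{lemma}\label{lem:diffuse}
Let $h=\max_k\pi_k$ and $c_0=-2-4\ln2$. Then $W(\pi)\le4H(\pi)+c_0+\bigo(h\ln(2/h))$.
For the uniform distribution, $W(\pi)=4\ln n+c_0\pm\bigo(n^{-1}\ln n)$.
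\end{lemma}

For the uniform prior we have $s=2-2/n$ and $c_0+s\ln s=s\ln\frac1{2e}\pm\bigo(1/n)$. Hence
\begin{equation}\label{eq:unif}
\Psi(\pi)+\frac sD\ln\frac s\delta=\frac{\ln n}C+\frac{2-2/n}D\ln\frac1{2e\delta}\pm\bigo\Big(\frac{\ln n}{nD}\Big),
\end{equation}
and Corollary~\ref{cor:small} follows from Theorem~\ref{thm:prior}.

We now define the potential that pays for the difference between $\Delta\Psi$ and $1$.
Let $\alpha=1/\ln(2/\eps)$, so that $0<\alpha<1$ and $\eps^\alpha\ge1/e$. Put
\[
\chi(u)=\frac{1-(1+u)^{-\alpha}}{\alpha},\qquad m(a,b)=\frac{a+b+1-\sqrt{1+(a-b)^2}}2 .
\]
On $[0,\infty)$ the function $\chi$ is increasing and concave, with values in $[0,1/\alpha]$.
The function $m$ is concave, and $0\le m(a,b)\le a+b$.
Let $U_1,\dots,U_4$ be the potentials given by the concave functions
\[
f_1=\chi(\min\{a,b\}),\qquad f_2=\chi(m(a,b)),\qquad f_3=\chi(a+b),\qquad f_4=\chi(\sqrt a)+\chi(\sqrt b),
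\]
and let $U=U_1+\dots+U_4$.
Every contribution to every $\Delta U_i$ is nonnegative, and
\begin{equation}\label{eq:Urange}
0\le U\le5\ln(2/\eps).
\end{equation}
We have $\chi'(u)=(1+u)^{-1-\alpha}$ and $-m_{aa}=\frac12(1+(a-b)^2)^{-3/2}$. The chain rule then gives
\begin{align}
-(f_2)_{aa}&\ge\tfrac16(1+a+b)^{-1-\alpha}&&\text{if }|a-b|\le1,\label{eq:f2}\\
-(f_3)_{aa}&\ge(1+a+b)^{-2-\alpha},\label{eq:f3}\\
-(f_4)_{aa}&\ge\tfrac1{16}\,a^{-3/2}&&\text{if }a\le1.\label{eq:f4}
\end{align}

\section{Binary Search Algorithm}

The algorithm maintains the posterior by Algorithm~\ref{alg:mwu} and selects its queries deterministically.

\begin{algo}\label{alg:select}\textup{(Query selection procedure.)}
Query an index $j\in\{1,\dots,n-1\}$ that minimizes $|y_j-\frac12|$ for the current posterior, breaking ties by a fixed rule.
\end{algo}

\begin{lemma}\label{lem:larger}
For the query $j$ of Algorithm~\ref{alg:select}, $a_k\ge b_k$ for all $k>j$, and $a_k\le b_k$ for all $k\le j$.
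So the query changes only the larger odds of each element.
\end{lemma}
\begin{proof}
By symmetry, and because $x_k-z_k$ increases with $k$, it suffices to show that $z_{j+1}\le F$.
This is clear if $F\ge\frac12$ or $j+1=n$.
Otherwise $|y_{j+1}-\frac12|\ge\frac12-F$ and $y_{j+1}>F$, which force $y_{j+1}\ge1-F$.
\end{proof}

\begin{lemma}\label{lem:greedy}
The query of Algorithm~\ref{alg:select} satisfies $\Delta\Psi\ge1-\bigo(\Delta U)$.
\end{lemma}
\begin{proof}
By symmetry assume $F\le\frac12$.
Let $k=j+1$ and write $a,b$ for its odds.
By Lemma~\ref{lem:larger} we have $z_k\le x_k=F\le\frac12$. Hence $b\le a\le b+1$ and $\pi_k\ge1-2F$.
For this element,~\eqref{eq:step} reads $a'=\lambda a$.
By~\eqref{eq:drop}, Proposition~\ref{prop:info} and $r\ge0$,
\[
1-\Delta\Psi\le\min\{\av g,\ (1-2F)^2\}.
\]

\noindent\emph{Case 1: $F\le p$.}
Then $\pi_k\ge2\eps$, so $\pi_k^\alpha\ge1/e$.
Moreover $\Gamma F\le1-F$, and
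\[
F/\Gamma+\pi_k-z_k\ \ge\ 1-(3-\Gamma^{-1})F\ \ge\ 1-(3-\Gamma^{-1})p\ =\ (1-2p)^2/q\ \ge\ 0.
\]
These two inequalities say that $x_k\le\frac12\le y_k$ in every tilt.
In any distribution with this property,
\[
g=g_k=(z_k-x_k)_+(1-x_k^2/y_k^2)\le4\pi_k^2(b_k-a_k)_+ .
\]
Therefore $\av g\le4\Gamma^2\pi_k^2(b-a/\Gamma)_+$.
The contribution of $k$ to $\Delta U_1$ is
\[
\pi_kq\big(\chi(b)-\chi(\min\{a/\Gamma,b\})\big)\ge\tfrac12\pi_k\chi'(b)(b-a/\Gamma)_+\ge\tfrac12\pi_k^{2+\alpha}(b-a/\Gamma)_+ .
\]
So $\av g\lesssim\Delta U_1$.

\medskip\noindent\emph{Case 2: $p<F\le\frac12$.}
Let $\tau=\min\{\pi_k,\eps\}$, so that $1-2F\le2\tau$.
For $\lambda\in[1-\tau,1]$ we have $G(\lambda)=q\lambda-p\ge\eps$.
We also have $|\lambda a-b|\le1$, because $0\le a-b\le1$ and $\tau a\le F$.
By~\eqref{eq:green} and~\eqref{eq:f2}, the contribution of $k$ to $\Delta U_2$ is
\[
-\pi_ka^2\int_{1/\Gamma}^{\Gamma} G(\lambda)\,(f_2)_{aa}(\lambda a,b)\,d\lambda\ \ge\ \tfrac16F^2\eps\tau\pi_k^\alpha\ \ge\ \tfrac16p^2\eps\tau^{1+\alpha}\ \ge\ \tfrac16p^2\eps^\alpha\tau^2 .
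\]
So $(1-2F)^2\lesssim\Delta U_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prior} (The upper bound)}

\begin{algo}\label{alg:main}\textup{(Search with failure probability $\delta$.)}

\noindent Let $s=s(\pi)$, and let $\beta>0$ solve $se^{\gamma^2/8}\beta+10\Gamma^2\beta^2=\delta$.\\
Draw $\xi$ uniformly from $[0,1]$ and put $B=\beta\Gamma^{\xi}$.\\
Repeat Algorithm~\ref{alg:select} until some element $k$ has $\max\{a_k,b_k\}\le B$, and return $k$.
\end{algo}

\begin{lemma}\label{lem:upper}
Under the assumptions of Theorem~\ref{thm:prior}, Algorithm~\ref{alg:main} fails with probability at most $\delta$, and
\[
\E[T]\le\Psi(\pi)+\frac sD\ln\frac s\delta+\bigo\Big(\log\frac1\eps+\frac\delta D\Big).
\]
\end{lemma}
\begin{proof}
The definition of $\beta$ gives $\beta\le\delta$ and $\Gamma\beta<\frac13$.
So an element whose odds are both at most $\Gamma\beta$ has mass above $\frac12$.
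Initially all nonzero odds exceed $\Gamma\beta$.
Indeed, they are at least $1$ for the uniform prior, and otherwise they exceed $\min\{\pi_1,\pi_n\}\ge\Gamma\delta$.

\emph{Termination.}
For $B'\le\Gamma\beta$, let $T(B')$ be the first time at which some element has both odds at most $B'$. Thus $T=T(B)$.
Before time $T(B')$ the larger odds of each element exceeds $B'$, and by Lemma~\ref{lem:larger} only that odds can change. Hence
\begin{equation}\label{eq:invariant}
\text{all nonzero odds exceed $B'/\Gamma$ at all times $t\le T(B')$.}
\end{equation}
By~\eqref{eq:wbounds}, $\Psi$ is therefore bounded below during the run.
By Lemma~\ref{lem:greedy} there is a constant $K$ such that $\Psi+KU$ drops by at least $1$ in each step.
Stop the process at $\min\{T,t\}$ and let $t\to\infty$.
This gives $\E[T]<\infty$ and, by Fatou's lemma and~\eqref{eq:Urange},
\begin{equation}\label{eq:upperT}
\E[T]\le\Psi(\pi)-\E[\Psi(\pi^T)]+\bigo(\log\eps^{-1}).
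\end{equation}

\emph{The final odds.}
Let $T_1=T(\Gamma\beta)\le T$, and let $k$ be the element whose odds are at most $\Gamma\beta$ at time $T_1$.
Condition on the replies up to $T_1$, which are independent of $\xi$.
By~\eqref{eq:invariant}, each nonzero odds of $k$ at that time has the form $d=\beta\Gamma^u$ with $0<u\le1$.
Put $\tilde d=d$ if $d\le B$, and $\tilde d=d/\Gamma$ otherwise.
Then $\ln(\tilde d/\beta)=\gamma(u-\mathbf 1[\xi<u])$, so
\begin{equation}\label{eq:tilde}
\E[\ln(\tilde d/\beta)]=0,\qquad \E[\tilde d]\le\beta\min\{e^{\gamma^2/8},\Gamma\}.
\end{equation}
Let $\mathcal B$ be the event that the mass of $k$ is at most $\frac12$ at some time in $[T_1,T]$.
Ville's inequality for $1-\pi^t_k$ gives $\Pr[\mathcal B]\le4\Gamma\beta$.
Outside $\mathcal B$ the algorithm returns $k$.
Every query after $T_1$ is then $k-1$ or $k$, and multiplies one odds of $k$ by $\Gamma^{\pm1}$.
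By~\eqref{eq:invariant} the final nonzero odds of $k$ lie in $(B/\Gamma,B]$.
The only point of $d\,\Gamma^{\mathbb Z}$ in this interval is $\tilde d$.
So outside $\mathcal B$ the final nonzero odds of the returned element are the numbers $\tilde d$.

\emph{Correctness.}
Given the history, the failure probability is at most the sum of the odds of the returned element, which never exceeds $2\Gamma\beta$.
Also $\E[s_k]\le\E[s_{\target}]+\Pr[k\ne\target]\le s+2\Gamma\beta$.
By~\eqref{eq:tilde}, the algorithm fails with probability at most
\[
s\beta e^{\gamma^2/8}+2\Gamma\beta\cdot\Gamma\beta+4\Gamma\beta\cdot2\Gamma\beta=\delta.
\]

\emph{Length.}
Let $Y$ be the sum of $\ln(d/\beta)$ over the final nonzero odds $d$ of the returned element.
Each summand lies in $[-\gamma,\gamma]$, as does each $\ln(\tilde d/\beta)$.
So~\eqref{eq:tilde} and the bound on $\Pr[\mathcal B]$ give $\E[Y]\ge-\bigo(\beta)$.
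The other elements have total mass at most $2\Gamma\beta$, and their nonzero odds exceed $\beta/\Gamma$.
By~\eqref{eq:wbounds},
\[
D\Psi(\pi^T)\ge W(\pi^T)\ge s(\pi^T)\ln\beta+Y-\bigo(\beta).
\]
Hence $-D\,\E[\Psi(\pi^T)]\le s\ln\frac1\beta+\bigo(\delta)$.
The definition of $\beta$ gives $\ln\frac1\beta\le\ln\frac s\delta+\gamma^2/8+\bigo(\delta)$.
Since $\gamma^2=\bigo(D)$, the claim follows from~\eqref{eq:upperT}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform} (The upper bound)}

With probability $\frac{1-\delta}{1-\eta}$, run Algorithm~\ref{alg:main} with failure probability $\eta$.
Otherwise return an arbitrary element without any query.
The answer is correct with probability at least $1-\delta$.
Since $\eta\le1/(2\ln n)$, Lemma~\ref{lem:upper} and~\eqref{eq:unif} give the stated number of queries. \qed

\section{Lower Bounds}

We first show that no query makes substantially more progress than the one chosen by Algorithm~\ref{alg:select}.

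\begin{lemma}\label{lem:any}
Every query satisfies $\Delta\Psi\le1+\bigo(\Delta U)$.
\end{lemma}
\begin{proof}
For a sufficiently large constant $A\ge1$, put
\[
\zeta=\min\{r,\ A\eps^2F(1-F)-g\}.
\]
We first claim that $\Delta\Psi-1\le\av\zeta$.

Suppose that $(1-2F)^2\ge\kappa DF(1-F)$ in every tilt.
By~\eqref{eq:drop}, $\Delta\Psi-1=\av{\kappa DF(1-F)-g}$.
The averaged quantity is at most $r$, and $\kappa D\le A\eps^2$, so the claim holds.

Suppose instead that the inequality fails in some tilt.
With $u=\ln\frac F{1-F}$ we have $\frac{(1-2F)^2}{F(1-F)}=4\sinh^2(u/2)$, so $|u|\lesssim\eps$ in that tilt.
Over all tilts $u$ varies by $2\gamma\lesssim\eps$.
Hence $(1-2F)^2\le A\eps^2F(1-F)$ in every tilt, which means that $\zeta=r$.
The claim now follows from~\eqref{eq:drop} and $J\le C$.

By Lemma~\ref{lem:tilt} and $D=\Theta(\eps^2)$, it remains to prove that every distribution satisfies
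\[
\zeta\lesssim\eps^2\,\cL(U_2+U_3+U_4).
\]
All summands on the right are nonnegative.
We may assume that $F\le\frac12$ and $\zeta>0$, so that $g<A\eps^2F$.
Let $F_0=1/(8A)$.

\medskip\noindent\emph{Case 1: $F<F_0$.}
Let $k>j$ be the element with $x_k<2F\le y_k$.
If $y_k\le\frac12$, then $z_i-x_i\ge\frac14$ for all $j<i\le k$.
This gives $g\ge\frac14F^2(F^{-2}-y_k^{-2})\ge\frac3{16}$, which contradicts $g<A\eps^2F$.
So $y_k>\frac12$, and hence $\pi_k>\frac14$ and $a_k\le8F\le1$.
By~\eqref{eq:f4}, $\cL U_4\ge\frac1{16}F^2(8F)^{-3/2}=\Omega(F)$.
This suffices, because $\zeta\le A\eps^2F$.

\medskip\noindent\emph{Case 2: $F\ge F_0$.}
By Lemma~\ref{lem:r}, $\zeta\le\sum_{k>j}\min\{r_k,A\eps^2\}$. We bound each nonzero summand.

If $y_k\le\frac12$, then $z_k-x_k\ge\pi_k$ and $x_k^{-2}-y_k^{-2}\ge\pi_k$.
So $F_0^2\pi_k^2\le g_k\le A\eps^2$, that is, $\pi_k\lesssim\eps$.
Therefore $r_k\le\pi_k^3/F_0^2\lesssim\eps^{2-\alpha}\pi_k^{1+\alpha}\lesssim\eps^2\pi_k^{1+\alpha}$.
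By~\eqref{eq:f3}, the $k$-th summand of $\cL U_3$ is at least $F_0^2\pi_k^{1+\alpha}$.

If $x_k<\frac12<y_k$, then $\min\{r_k,A\eps^2\}\le\min\{4\pi_k^2,A\eps^2\}\lesssim\eps^{2-\alpha}\pi_k^\alpha\lesssim\eps^2\pi_k^\alpha$.
Here $|a_k-b_k|\le1$, so by~\eqref{eq:f2} the $k$-th summand of $\cL U_2$ is at least $\frac16F_0^2\pi_k^\alpha$.
\end{proof}

From now on consider an arbitrary algorithm with $\E[T]<\infty$ and failure probability at most $\delta$.
By~\eqref{eq:wbounds}, $|\Psi(\pi^t)|$ is bounded by a linear function of $t$ whose coefficients depend only on $\pi$ and $p$.
We may therefore sum Lemma~\ref{lem:any} up to time $T$ by dominated convergence.
With~\eqref{eq:Urange}, this gives for every stopping time $\sigma\le T$
\begin{equation}\label{eq:lowerT}
\E[T-\sigma]\ge\E[\Psi(\pi^\sigma)]-\E[\Psi(\pi^T)]-\bigo(\log\eps^{-1}).
\end{equation}
The next lemma bounds the final value of $\Psi$ in terms of the failure probability.

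\begin{lemma}\label{lem:terminal}
Let $\pi$ and $\nu$ be distributions, let $k$ be an element, and let $\rho=1-\pi_k$. For every $\mu\ge1$,
\[
D\Psi(\pi)+s(\pi)\ln(e\mu)\le\mu\rho+\frac DC\sum_{i\ne k}\pi_i\ln\frac1{\nu_i}+\bigo\Big(\rho\ln(e\mu)+\frac1\mu\Big).
\]
\end{lemma}
\begin{proof}
Let $x$ run over the nonzero ones among $x_k$ and $z_k$; their sum is $\rho$.
Both odds of $k$ are at most $\rho/\pi_k$, and $u\ln(1+1/u)$ is increasing.
So the definition of $w$ gives
\[
w(a_k,b_k)\le\sum_x\ln x+4\ln\frac1{\pi_k}+\frac\rho{\pi_k}\ln\frac1\rho.
\]
Use $\ln(e\mu x)\le\mu x$ for the element $k$, and~\eqref{eq:wbounds} for all other elements. We get
\[
W(\pi)+s(\pi)\ln(e\mu)\le4H(\pi)+\mu\rho+\rho\ln\frac1\rho+\rho\,(1+2\ln(e\mu)).
\]
Now $D\Psi=W+(D/C-4)H$ and $D/C=\bigo(1)$.
By the log-sum inequality, $H(\pi)\le\rho+\rho\ln\frac1\rho+\sum_{i\ne k}\pi_i\ln\frac1{\nu_i}$.
Finally, $\rho\ln\frac1\rho\le\rho\ln\mu+\frac1\mu$.
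\end{proof}

We will apply this lemma to $\pi^T$, with $k$ the returned element. Then $\E[\rho]\le\delta$.

\subsection{Proof of Theorem~\ref{thm:prior} (The lower bound)}

Take $\nu$ uniform and $\mu=s/\delta$ in Lemma~\ref{lem:terminal}. Taking expectations,
\[
D\,\E[\Psi(\pi^T)]\le-s\ln(e\mu)+\mu\delta+\bigo\Big(\delta\log\frac n\delta\Big)=-s\ln\frac s\delta+\bigo\Big(\delta\log\frac n\delta\Big).
\]
Inserting this into~\eqref{eq:lowerT} with $\sigma=0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:uniform} (The lower bound)}\label{sec:lower-uniform}

The prior is now uniform. Let
\[
\ell=\ln n,\qquad L=D\ell/C=\Theta(\ell),\qquad \mu_0=L+2\ln(L/4).
\]
The argument above loses $\delta\ell/C$ queries, which is too much for large $\delta$.
We avoid this loss by taking for $\nu$ the posterior at a time shortly before any element can become heavy.

\begin{lemma}\label{lem:large}
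If $n$ exceeds a suitable constant and $\mu_0\le\mu\le2\ell^2$, then
\[
D\,\E[T]\ge L+2\ln(\mu/4)-\mu\delta-\bigo(D\log\eps^{-1}+\ell^{-1/3}).
\]
\end{lemma}
\begin{proof}
Let $R=\ell^{2/3}$, $t_0=\lfloor(\ell-3R)/C\rfloor$ and $\sigma=\min\{T,t_0\}$.
For the analysis, let the algorithm go on asking arbitrary queries after time $T$.
Call a quantity \emph{negligible} if it is $\bigo(\exp(-c\ell^{1/3}))$ for a constant $c>0$.
This property survives square roots and multiplication by powers of $\ell$.

\emph{All masses are small until $t_0$.}
Put $S_t=\ln(n\,\omega_t(\target))$, so that
\begin{equation}\label{eq:logpost}
\ln\pi^t_{\target}=S_t-\ell-\ln Z_t.
\end{equation}
Whatever the queries are, the increments of $S_t$ are independent, and equal $\ln 2q$ or $\ln 2p$ with probabilities $q$ and $p$.
Their mean is $C$ and their range is $\gamma$.
Since $t_0\gamma^2=\bigo(\ell)$, Hoeffding's inequality gives
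\begin{equation}\label{eq:conc}
\Pr\Big[\max_{t\le t_0}|S_t-Ct|\ge u\Big]\le2\exp(-\Omega(u^2/\ell)).
\end{equation}
The ratio $Z_{t+1}/Z_t$ is twice the conditional probability of the reply that was received.
Hence $1/Z_t$ is a martingale.
Moreover $\ln(Z_{t+1}/Z_t)$ has conditional mean $C-J_t$, where $J_t$ is the information gained by the query asked at $\pi^t$. So
\begin{equation}\label{eq:Z}
\E[1/Z_\sigma]=1,\qquad\E[\ln Z_\sigma]=\E\Big[\sum_{t<\sigma}(C-J_t)\Big].
\end{equation}
By Ville's inequality, $Z_t$ ever falls to $e^{-R}$ with probability at most $e^{-R}$.
Combine this with~\eqref{eq:logpost} and with~\eqref{eq:conc} for $u=R$.
Except with negligible probability, $\pi^t_{\target}\le e^{-R}$ for all $t\le t_0$.
Let $h_t=\max_i\pi^t_i$.
For every stopping time $\tau\le t_0$ we have $\E[h_\tau^2]\le\E[\sum_i(\pi_i^\tau)^2]=\E[\pi^\tau_{\target}]$.
So $\E[h_\tau]$ is negligible, uniformly in $\tau$.

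\emph{Information missed before $\sigma$ costs queries.}
By~\eqref{eq:drop} and Lemma~\ref{lem:r}, the drop of $\Psi$ at $\pi^t$ is at most $J_t/C+5\Gamma h_t$.
Sum this over $t<\sigma$, using~\eqref{eq:Z} and $Dt_0=\bigo(\ell)$, and apply~\eqref{eq:lowerT} to the later steps.
By Lemma~\ref{lem:diffuse}, $D\Psi(\pi^0)$ equals $L+c_0$ up to a negligible term. We obtain
\begin{equation}\label{eq:twostage}
D\,\E[T]\ge L+c_0-D\,\E[\Psi(\pi^T)]+\frac DC\,\E[\ln Z_\sigma]-\bigo(D\log\eps^{-1}+\ell^{-1/3}).
\end{equation}
Let $X=D\Psi(\pi^T)+s(\pi^T)\ln(e\mu)$.
We have $\E[s(\pi^T)]=2-2/n$ and $c_0+2\ln(e\mu)=2\ln(\mu/4)$.
By~\eqref{eq:twostage}, the lemma therefore follows from
\begin{equation}\label{eq:goal}
\E[X]\le\mu\,\E[\rho]+\frac DC\,\E[\ln Z_\sigma]+\bigo(\ell^{-1/3}).
\end{equation}
We bound $X$ separately for early and late termination.

\medskip\noindent\emph{Case 1: $T\le t_0$.}
Lemma~\ref{lem:diffuse} and $H\le\ell$ give $X\le L+2\ln(\mu/4)+\bigo(\sqrt{h_\sigma})$.
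The inequality $L+2\ln(\mu/4)\le\mu+\bigo(\ell^{-1}\ln\ell)$ holds for $\mu=\mu_0$, and hence for all larger $\mu$.
Also $\rho\ge1-h_\sigma$. So
\[
X\le\mu\rho+\mu h_\sigma+\bigo\big(\sqrt{h_\sigma}+\ell^{-1/3}\big).
\]
The terms involving $h_\sigma$ have negligible expectation.

\medskip\noindent\emph{Case 2: $T>t_0$.}
Let $\nu=\pi^{t_0}$ and $M=(Ct_0-R-S_{t_0})_+$.
By~\eqref{eq:conc}, $\E[M]$ is negligible.
By~\eqref{eq:logpost} and $\ell-Ct_0\le3R+1$,
\[
\ln(1/\nu_{\target})\le4R+2+M+(\ln Z_\sigma-1)_+ .
\]
Multiply by the indicator of $\target\ne k$ and take the expectation given the history $\mathcal F_T$ at time $T$:
\[
\sum_{i\ne k}\pi_i^T\ln\frac1{\nu_i}\le(4R+2)\rho+\E[M\mid\mathcal F_T]+(\ln Z_\sigma-1)_+ .
\]
Apply Lemma~\ref{lem:terminal} with $\mu'=\mu-KR$ in place of $\mu$.
The terms proportional to $\rho$ add up to $(\mu'+\bigo(R))\rho$, where the hidden constant does not depend on $K$.
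Fix the constant $K$ so that this is at most $\mu\rho$.
For large $n$ we have $\mu'\ge\mu/2$ and $\ln(\mu/\mu')=\bigo(R/\ell)=\bigo(\ell^{-1/3})$. Therefore
\[
X\le\mu\rho+\frac DC\big(\E[M\mid\mathcal F_T]+(\ln Z_\sigma-1)_+\big)+\bigo(\ell^{-1/3}).
\]

\medskip
Finally, $(\ln z-1)_+\le\ln z+1/z-1$ for all $z>0$.
By~\eqref{eq:Z} this gives $\E[(\ln Z_\sigma-1)_+]\le\E[\ln Z_\sigma]$.
The two cases together prove~\eqref{eq:goal}.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:uniform}.
Recall that $\eta=\min\{\delta,2/L\}$.
If $\delta\le\min\{\ell^{-2},2/L\}$, then $\eta=\delta$ and Corollary~\ref{cor:small} gives the claim.
For the remaining $\delta$ we may assume that $n$ is large, since for bounded $n$ the main term is $\bigo(1/I(p))$.
Then $\delta>\ell^{-2}$ and $\ln\frac1{2e\eta}>0$, so it suffices to bound $D\,\E[T]$ from below by
\[
P=\frac{1-\delta}{1-\eta}\Big(L+2\ln\frac1{2e\eta}\Big)
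\]
up to the remainder of Lemma~\ref{lem:large}.

If $\delta\le2/\mu_0$, then $\eta=\delta$, and the lemma with $\mu=2/\delta$ gives exactly $P$.
Otherwise the lemma with $\mu=\mu_0\ge L$ gives at least $(1-\delta)\mu_0$.
In this case $2/\mu_0\le\eta\le2/L$.
So $2\ln\frac1{2\eta}=2\ln(L/4)\pm\bigo(\ell^{-1}\ln\ell)$ and $\eta\mu_0=2\pm\bigo(\ell^{-1}\ln\ell)$.
It follows that $L+2\ln\frac1{2e\eta}=(1-\eta)\mu_0\pm\bigo(\ell^{-1}\ln\ell)$.
Hence $P=(1-\delta)\mu_0\pm\bigo(\ell^{-1}\ln\ell)$, as required. \qed

\appendix

\section{Delegated Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:diffuse}]
For $\frac12\le u<1$ let
\[
\psi(u)=\psi(1-u)=\ln u+3\ln(1-u)+1-\frac{1-u}{u}.
\]
The function $\psi$ is continuous on $(0,1)$, and $|\psi'(u)|\lesssim1/\min\{u,1-u\}$.
On $[\frac12,1]$ the functions $\ln u$, $\ln(1-u)$ and $\frac{1-u}u$ have averages $\ln2-1$, $-\ln2-1$ and $2\ln2-1$. Hence
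\[
\int_0^1\psi(u)\,du=(\ln2-1)-3(\ln2+1)+1-(2\ln2-1)=c_0 .
\]
We compare $\pi_k\big(w(a_k,b_k)-4\ln\frac1{\pi_k}\big)$ with the integral of $\psi$ over $[x_k,y_k]$.

Call $k$ \emph{inner} if $\min\{x_k,z_k\}\ge h$.
Consider an inner $k$, and assume by symmetry that its odds satisfy $a\ge b$. Then $b\ge1$.
Expanding~\eqref{eq:w} gives
\[
w(a,b)=\ln a+3\ln b+1-\frac ba\pm\bigo\Big(\frac1b\Big)=4\ln\frac1{\pi_k}+\psi\Big(\frac a{a+b}\Big)\pm\bigo\Big(\frac1b\Big).
\]
The point $a/(a+b)$ lies in $[x_k,y_k]$.
On this interval $z_k\le\min\{u,1-u\}\le2z_k$, so $\psi$ varies by $\bigo(\pi_k/z_k)=\bigo(1/b)$.
The two compared quantities therefore differ by
\[
\bigo\Big(\frac{\pi_k^2}{z_k}\Big)\lesssim h\int_{x_k}^{y_k}\frac{du}{\min\{u,1-u\}}.
\]
The intervals of inner elements lie in $[h,1-h]$, so these differences add up to $\bigo(h\ln(2/h))$.

The intervals of all other elements lie within distance $2h$ of $\{0,1\}$.
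The integral of $|\psi|$ over them is $\bigo(h\ln(2/h))$.
By~\eqref{eq:wbounds}, these elements add at most $4h$ to $W-4H$.
This proves the upper bound.

For the uniform distribution, only the elements $1$ and $n$ are not inner.
For them $|w-4\ln n|\le4\ln n$, so the estimate holds in both directions.
\end{proof}

\end{document}
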